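# Sharp Clock-Offset Bounds for Linear Control of Higher-order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how uncertain a constant offset between the sensor and controller clocks may be if one linear controller is to stabilize a controllable plant from time-stamped state samples, at a non-pathological update period. Wakaiki, Okano, and Hespanha answered this question for first-order plants and linear time-invariant (LTI) controllers. We first treat single-input plants of order $n$ under LTI control. We obtain the exact bound on the length of the offset range when the poles are $a,-a,\dots,-(n-1)a$. When the unstable poles are real and simple and no pole is on the imaginary axis, we obtain the exact asymptotics of the bound for long update periods. We then allow linear time-varying controllers, with convergence uniform in the offset, and find the exact bound for every order and every number of inputs. It is finite precisely when the state matrix is diagonalizable with positive commensurate eigenvalues, and periodic controllers achieve every length below it.

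## 1. Introduction

A controller that receives time-stamped measurements can propagate them through a plant model and so compensate for delays and irregular sampling. The compensation is exact only if the sensor and controller clocks agree. Wakaiki, Okano, and Hespanha [1] modeled the disagreement as an unknown constant offset in an interval of length $L$. Their main result [1, Theorem 5.1 and Corollary 5.4] concerns a first-order plant with pole $a>0$ and update period $h$. One LTI controller can stabilize it for the whole interval if and only if

$$L<L_1(a):=\frac2a\log\frac{e^{ah}+1}{e^{ah}-1}.\tag{1}$$

For higher-order plants they gave a small-gain sufficient condition and left the problem open.

In this paper we extend (1) to higher-order plants. Three features are absent from the first-order case:

*Several functions of one parameter:* The offset enters through all the modes of the plant. The problem is therefore no longer a gain-margin problem that a conformal map solves, as in [3].

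*Useful stable modes:* Each controllable mode responds to the offset differently. Stable modes can enlarge the admissible range and cannot be discarded.

*Arithmetic of the poles:* For time-varying controllers, the answer depends on rational relations among the poles.

Our contributions, for controllable plants and non-pathological $h$, are as follows.

- For single-input plants with poles $a,-a,\dots,-(n-1)a$, the exact LTI bound is $\frac2a\log\bigl(1+\frac{2n}{e^{ah}-1}\bigr)$. The case $n=1$ is (1), and $n=2$ is the linearized inverted pendulum.
- For single-input plants with simple real unstable poles $a_1>\dots>a_\nu$ and no pole on the imaginary axis, the LTI bound is asymptotic to $\frac{4n}{a_1}e^{-(a_1+\dots+a_\nu)h}$ as $h\to\infty$. This is asymptotically at least $2n$ times what the small-gain condition of [1] certifies. Complex unstable poles are covered under a non-cancellation condition.
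- For linear time-varying controllers, with convergence uniform in the offset, we determine the exact bound for every plant, with any number of inputs.

The closest later work is [2], which allows arbitrary causal controllers and shows that the clock mismatch can be canceled if the plant has two distinct poles. Our results show that limits remain for linear controllers. Periodic control was used to enlarge gain margins in [4] and delay margins in [7]; LTI delay margins are studied in [6]. By [5, Theorem 2], it does not enlarge the gain margin of a strictly causal plant with one unstable pole and no finite unstable zero. The first-order case of Theorem 5.1 is an analogue of that fact.

Several tools are borrowed. Theorem 4.1 amounts to a two-point interpolation problem in the symmetrized polydisc. Such problems were solved in dimension two in [8], and necessary conditions in all dimensions appear in [9]. Our extremal function is built from the hypergeometric polynomials of [10], with a parameter continued off the imaginary axis. The degree count in Section 5 follows the Chebyshev lower bounds for iterative methods. The majorization argument is that of preemptive scheduling [11], and majorization was used for networked stabilization in [12].

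Sections 2 and 3 set up the problem and its discretization. Section 4 treats LTI controllers, and Section 5 treats time-varying ones.

*Notation and definitions:* $\mathbb D$ and $\bar{\mathbb D}$ are the open and closed unit discs, and $\partial:=d/d\Delta$. As in [1], $z$ is the unit delay, so a matrix $M$ is Schur stable exactly when $\det(I-zM)$ has no zero in $\bar{\mathbb D}$. An eigenvalue of the continuous-time plant is *unstable* if its real part is positive.

## 2. Problem Statement

We use the model of [1]. The plant is
$$\dot x=Ax+Bu,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,$$
with $u(t)=u_k$ on $[kh,(k+1)h)$. Once per period the sensor samples the state and attaches a time-stamp that exceeds the true time by $\Delta$. The true and stamped times lie in the same period. An estimator runs a copy of the plant, reset to the sample at the stamped time. Let $x_k:=x(kh)$, and let $y_k$ be the estimate at time $kh$.

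The controller is a finite-dimensional linear system
$$\zeta_{k+1}=A_k\zeta_k+B_ky_k,\qquad u_k=C_k\zeta_k+D_ky_k.\tag{2}$$
It is *LTI* or *periodic* if its matrices are constant or periodic in $k$.

**Assumption 2.1** (Controllability and non-pathological update). The pair $(A,B)$ is controllable, and no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/h$.

This assumption is in force throughout. Let $\mathcal I=[\underline\Delta,\overline\Delta]\ni0$ have length $L>0$. The controller *stabilizes* $\mathcal I$ if, for every initial state, $(x_k,y_k,\zeta_k)\to0$ uniformly in $\Delta\in\mathcal I$.

For periodic controllers, including LTI ones, uniformity is automatic. Indeed, the monodromy matrix is continuous in $\Delta$, and $\mathcal I$ is compact. Convergence between updates then follows as in [1, Proposition 3.2].

**Problem 2.2.** *For a given class of controllers (2), find the intervals that some member of the class stabilizes.*

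The timing model requires $|\Delta|<h$. The discretized equations below make sense for all real $\Delta$, and we state the results for them without this restriction.

## 3. Discretization of the Closed-loop System

Define
$$\Lambda:=e^{Ah},\quad \Gamma:=\int_0^he^{As}ds\,B,\quad E:=e^{-A\Delta},\quad J:=\int_0^{-\Delta}e^{As}ds.$$
Then $E=I+AJ$. Under Assumption 2.1, $(\Lambda,\Gamma)$ is controllable [13, Chap. 3].

**Lemma 3.1.** *For $k\ge0$,*
$$x_{k+1}=\Lambda x_k+\Gamma u_k,\qquad y_{k+1}=Ex_{k+1}+JBu_k.\tag{3}$$
*For $k\ge1$,*
$$y_{k+1}=\Lambda y_k+\Gamma u_k+\Lambda JB(u_k-u_{k-1}).\tag{4}$$

*Proof.* The estimate $y_{k+1}$ is the result of running the plant from $x_k$ with input $u_k$ for a total time $h-\Delta$; see [1, Lemma 3.1]. Running it for time $h$ and then for time $-\Delta$ gives (3). Hence
$$y_{k+1}-\Lambda y_k=E\Gamma u_k+JBu_k-\Lambda JBu_{k-1},$$
and (4) follows from $E\Gamma=\Gamma+(\Lambda-I)JB$. ∎

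Let $\mathcal V$ be the complex span of $1$ and the entries of $JB$, viewed as functions of $\Delta$.

**Lemma 3.2.** *The entries of $J$ and $E$ belong to $\mathcal V$. If $m=1$, then $1$ and the $n$ entries of $JB$ form a basis of $\mathcal V$, and $\mathcal V$ is the solution space of*
$$\partial\,\det(\partial I+A)\,v=0.\tag{5}$$

*Proof.* The first claim follows from $JA^lB=A^lJB$ and controllability. Let $m=1$. If $p_0+p^\top JB\equiv0$, differentiation gives $p^\top e^{-A\Delta}B\equiv0$, so $p=0$ and $p_0=0$. By the Cayley–Hamilton theorem these $n+1$ independent functions solve (5), which has order $n+1$. ∎

**Remark 3.3.** If $(A,B)$ is only stabilizable, the results apply to its controllable part. The uncontrollable components of $x_k$ and $y_k$ decay exponentially whatever the input, and they stay zero if they start at zero.

## 4. Bounds on Offsets for LTI Controllers

In this section $m=1$. The distinct unstable eigenvalues of $A$ are $a_1,\dots,a_\nu$, with $\nu\ge1$. The points $z_j:=e^{-a_jh}\in\mathbb D$ are then distinct. Let $L^*(h)$ be the supremum of the lengths of intervals that an LTI controller stabilizes.

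### 4.1 Main results for single-input plants

**Theorem 4.1.** *Let the eigenvalues of $A$ be $a,-a,-2a,\dots,-(n-1)a$, with $a>0$. An LTI controller that stabilizes $\mathcal I$ exists if and only if*
$$L<\frac2a\log\Bigl(1+\frac{2n}{e^{ah}-1}\Bigr).\tag{6}$$

The next result is a necessary condition for an arbitrary spectrum.

**Theorem 4.2.** *Let $\omega$ be the largest imaginary part of an eigenvalue of $A$, and suppose $\omega L<\pi$. If an LTI controller stabilizes $\mathcal I$, then*
$$\Bigl[\frac{1-w_i\bar w_j}{1-z_i\bar z_j}\Bigr]_{i,j=1}^{\nu}>0,\qquad w_j:=\frac1{z_j}\tanh\frac{a_jL}{4n}.$$
*In particular, $L<nL_1(a_j)$ for every real unstable eigenvalue $a_j$.*

The factor $n$ is asymptotically sharp. To state this, define
$$c_j:=\frac1{z_j\prod_{l\ne j}(z_j-z_l)},\qquad S(h):=\sum_{j=1}^\nu a_jc_j.$$

**Theorem 4.3.** *Suppose that the unstable eigenvalues of $A$ are simple and that no eigenvalue is on the imaginary axis. Fix $\delta>0$, and let $h\to\infty$ through non-pathological values for which*
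$$|S(h)|\ge\delta\sum_j|c_j|.\tag{7}$$
*Then $L^*(h)\,|S(h)|\to4n$.*

The three theorems are proved in Section 4.2.

**Corollary 4.4.** *Suppose that the unstable eigenvalues are real and simple, $a_1>\dots>a_\nu$, and that no eigenvalue is on the imaginary axis. As $h\to\infty$ through non-pathological values,*
$$L^*(h)\sim\frac{4n}{a_1}\,e^{-(a_1+\dots+a_\nu)h}.$$

*Proof.* Since $z_l/z_j\to0$ for $l<j$, we have $|c_j|\sim z_j^{-j}\prod_{l>j}z_l^{-1}$. Thus $|c_1|\sim\prod_lz_l^{-1}$ and $c_j=o(|c_1|)$ for $j>1$. So $S\sim a_1c_1$, and (7) holds for large $h$ with $\delta=a_1/2$. ∎

To leading order, the stable poles enter only through their number.

### 4.2 Proofs of Theorems 4.1–4.3

We first reduce stabilization to interpolation. Call $F(z,\Delta)$ *admissible* for $\mathcal I$ if:

- (a) $z\mapsto F(z,\cdot)$ is holomorphic from a neighborhood of $\bar{\mathbb D}$ into $\mathcal V$, and $F(\bar z,\Delta)=\overline{F(z,\Delta)}$;
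- (b) $F$ has no zero on $\bar{\mathbb D}\times\mathcal I$;
- (c) $F(0,\Delta)$ and $e^{a_j\Delta}F(z_j,\Delta)$, $1\le j\le\nu$, do not depend on $\Delta$.

Since $\mathcal V$ is translation invariant, the existence of such an $F$ depends on $\mathcal I$ only through $L$.

**Lemma 4.5.** *If an LTI controller stabilizes $\mathcal I$, then an admissible function exists. The converse holds if the unstable eigenvalues are simple and no eigenvalue is on the imaginary axis.*

*Proof.* By Lemma 3.1, the transfer function from $u$ to $y$ is
$$P_\Delta=zE(I-z\Lambda)^{-1}\Gamma+zJB=(I-z\Lambda)^{-1}\bigl(z\Gamma+z(1-z)\Lambda JB\bigr).\tag{8}$$
Let $d(z):=\det(I-z\Lambda)$. For a controller with state matrix $A_c$, write its transfer function as $n_c/d_c$, where $d_c=\det(I-zA_c)$ and $n_c$ is a row of polynomials. The closed-loop matrix $M_\Delta$ satisfies
$$\chi(z,\Delta):=\det(I-zM_\Delta)=d\cdot(d_c-n_cP_\Delta).\tag{9}$$

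Suppose that the controller stabilizes $\mathcal I$. Then $\chi$ satisfies (a) and (b), and $\chi(0,\Delta)=1$. Moreover,
$$\chi(z_j,\Delta)=-z_j\,n_c(z_j)\,E\operatorname{adj}(I-z_j\Lambda)\,\Gamma.$$
The columns of the adjugate lie in $\ker(I-z_j\Lambda)$, which equals $\ker(A-a_jI)$ by Assumption 2.1. On this space $E$ acts as $e^{-a_j\Delta}$. Hence $\chi$ is admissible.

Conversely, let $F$ be admissible. After dividing by $F(z,0)$, we have
$$F(z,0)=1,\qquad F(0,\Delta)=1,\qquad F(z_j,\Delta)=e^{-a_j\Delta},$$
and $|F|\ge\gamma>0$ on $\bar{\mathbb D}\times\mathcal I$.

We now make $F$ polynomial in $z$, with $F(1,\Delta)=1$. The map $\varphi_\epsilon(z):=z(1-z)/(1+\epsilon-z)$ sends $\bar{\mathbb D}$ into itself and vanishes at $0$ and $1$. Also $\varphi_\epsilon(z_j)\to z_j$ as $\epsilon\downarrow0$. Take a Taylor polynomial in $z$ of $F(\varphi_\epsilon(z),\Delta)$ that is within $\epsilon$ of it on $\bar{\mathbb D}\times\mathcal I$. This polynomial has modulus at least $\gamma-\epsilon$ and equals $1$ at $\Delta=0$. Its values at $z=0,1,z_j$ tend to $1,1,e^{-a_j\Delta}$.

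Add the Lagrange interpolant of the errors at these fixed nodes. For small $\epsilon$, the result is an admissible polynomial, again called $F$, that takes these values exactly. By Lemma 3.2,
$$F=1+z(1-z)\,q(z)^\top JB$$
for a real polynomial vector $q$.

Choose $p_j$ with $p_j^\top A=a_jp_j^\top$ and $p_j^\top B=1$. Then
$$p_j^\top JB=\frac{e^{-a_j\Delta}-1}{a_j},\qquad p_j^\top\Lambda^{-1}\Gamma=\frac{1-z_j}{a_j}.$$
The first identity and Lemma 3.2 give $z_j(1-z_j)q(z_j)=a_jp_j$. With $d_+:=\prod_j(1-z/z_j)$, define
$$d_c:=\frac{1-zq^\top\Lambda^{-1}\Gamma}{d_+},\qquad n_c:=-\frac{q^\top\Lambda^{-1}(I-z\Lambda)}{d_+}.$$
Both numerators vanish at every $z_j$, so $d_c$ and $n_c$ are real polynomials, and $d_c(0)=1$. The observer canonical realization of $d_cu=n_cy$ has $\det(I-zA_c)=d_c$. By (8) and (9), $\chi=(d/d_+)F$, which has no zero on $\bar{\mathbb D}\times\mathcal I$. ∎

The extremal function for Theorem 4.1 comes from the following polynomials. Fix $b>0$, put $Q_0:=1$ and $R_0:=\xi$, and define for $k\ge1$
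$$Q_k:=\eta Q_{k-1}+R_{k-1},\qquad (2+kb)R_k:=2\xi Q_k+kb\,(\eta R_{k-1}+Q_{k-1}).\tag{10}$$

**Lemma 4.6.** *The real polynomial $Q_k(\xi,\eta)$ is monic of degree $k$ in $\eta$. It has no zero with $\operatorname{Re}\xi>0$ and $\operatorname{Re}\eta\ge0$. Moreover,*
$$Q_k(1,\eta)=(\eta+1)^k,\qquad Q_k(1+b,\eta)=(\eta+1)^{k-1}(\eta+1+kb).$$

*Proof.* By induction, $R_k$ has degree at most $k$ in $\eta$, and $Q_k$ is monic of degree $k$.

Let $\operatorname{Re}\xi>0$ and $\operatorname{Re}\eta\ge0$. Suppose that $Q_{k-1}\neq0$ and that $r:=R_{k-1}/Q_{k-1}$ has positive real part, as is true for $k=1$. Then $Q_k=(\eta+r)Q_{k-1}\ne0$, and
$$(2+kb)\frac{R_k}{Q_k}=2\xi+kb\,\frac{\eta r+1}{\eta+r}.$$
The right-hand side has positive real part because
$$\operatorname{Re}\frac{\eta r+1}{\eta+r}=\frac{(1+|\eta|^2)\operatorname{Re}r+(1+|r|^2)\operatorname{Re}\eta}{|\eta+r|^2}>0.$$
This completes the induction.

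For $\xi=1$, (10) is solved by $Q_k=R_k=(\eta+1)^k$. For $\xi=1+b$, it is solved by the stated $Q_k$ together with
$$R_k=(\eta+1)^{k-1}\bigl((\eta+1)(1+b)+kb\bigr).$$
To verify this, note that these formulas give
$$\eta R_{k-1}+Q_{k-1}=(\eta+1)^{k-1}\bigl((\eta+1)(1+b)+(k-2)b\bigr),$$
and substitute in (10). ∎

**Proof of Theorem 4.1.** Put $\lambda:=e^{ah}$ and $s:=e^{a\Delta}$, so that $\mathcal I$ corresponds to an interval $[s_-,s_+]$. Put
$$\rho:=\sqrt{s_+/s_-}=e^{aL/2},\qquad b:=\frac{\rho-1}{n}.$$
Condition (6) says that $b<2/(\lambda-1)$. The space $\mathcal V$ consists of the functions $p(s)/s$ with $\deg p\le n$. The function
$$w(s):=\sqrt{\frac{s-s_+}{s-s_-}}$$
maps the Riemann sphere minus $[s_-,s_+]$ onto the open right half-plane, with $w(\infty)=1$ and $w(0)=\rho$.

*Necessity.* Let $F=p(z,s)/s$ be admissible. Let $\psi(z)$ be the sum of $w$ over the $n$ roots of $p(z,\cdot)$, where missing roots are placed at infinity. Then $\operatorname{Re}\psi>0$ on $\bar{\mathbb D}$. The residue theorem gives
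$$\psi(z)=n-\frac1{2\pi\mathrm i}\oint(w(s)-1)\frac{\partial_sp(z,s)}{p(z,s)}\,ds$$
for a positively oriented contour close to $[s_-,s_+]$. Hence $\psi$ is holomorphic near $\bar{\mathbb D}$.

By (c), $p(0,s)$ is a multiple of $s$ and $p(1/\lambda,s)$ is constant. Thus $\psi(0)=\rho+n-1=n(1+b)$ and $\psi(1/\lambda)=n$. Harnack's inequality, applied to $\operatorname{Re}\psi-\epsilon$ for small $\epsilon>0$, gives
$$1+b<\frac{\lambda+1}{\lambda-1},$$
which is (6).

*Sufficiency.* Define
$$p(\xi,s):=(s-s_-)^n\,Q_n(\xi,w(s))\,Q_n(\xi,-w(s)).$$
The product of the last two factors is a polynomial of degree $n$ in $w^2$. So $p$ is a real polynomial, of degree at most $n$ in $s$.

Let $\operatorname{Re}\xi>0$. For $s\in(s_-,s_+]$, the numbers $\pm w(s)$ are on the imaginary axis, so $p\neq0$ by Lemma 4.6. At $s=s_-$ we have $p=(s_+-s_-)^n\ne0$. Lemma 4.6 and $\rho^2s_-=s_+$ also give
$$p(1,s)=(s_+-s_-)^n,\qquad p(1+b,s)=(s_+-s_-)^{n-1}(\rho^2-1)\,s.$$

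By (6), $\theta:=\lambda b/(2+b)<1$. The function
$$\xi(z):=(1+b)\frac{1-\theta z}{1+\theta z}$$
has positive real part on $\bar{\mathbb D}$, with $\xi(0)=1+b$ and $\xi(1/\lambda)=1$. Hence $p(\xi(z),s)/s$ is admissible, and Lemma 4.5 provides the controller. ∎

**Proof of Theorem 4.2.** We first show that a nonzero real $v\in\mathcal V$ has at most $n$ zeros in $\mathcal I$. Let $\Delta_c$ be the midpoint of $\mathcal I$. A factor $(\partial+\sigma)^2+\omega_0^2$ of (5) annihilates
$$\phi:=e^{-\sigma\Delta}\cos\omega_0(\Delta-\Delta_c),$$
which is positive on $\mathcal I$ because $\omega L<\pi$. This factor therefore equals $(\partial+2\sigma+\phi'/\phi)(\partial-\phi'/\phi)$. So the operator in (5) is a product of $n+1$ real first-order operators on $\mathcal I$.

By Rolle's theorem with an integrating factor, each of them lowers the number of zeros by at most one. If $v$ had $n+1$ zeros, applying $n$ factors would give a solution of a homogeneous first-order equation with a zero. That solution vanishes identically, and repeating the argument backwards gives $v\equiv0$.

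Now let $F$ be admissible, and put
$$\psi(z):=-\int_{\mathcal I}\frac{\partial F(z,\Delta)}{F(z,\Delta)}\,d\Delta.$$
Then $\psi(0)=0$, $\psi(z_j)=a_jL$, and $-\operatorname{Im}\psi(z)$ is the change of $\arg F(z,\cdot)$ along $\mathcal I$. If this change had modulus at least $n\pi$, then $\operatorname{Im}\bigl(F(z,\cdot)/F(z,\underline\Delta)\bigr)$ would be a nonzero real element of $\mathcal V$ with $n+1$ zeros. Hence $|\operatorname{Im}\psi|<n\pi$ on $\bar{\mathbb D}$.

It follows that $g:=\tanh(\psi/4n)$ is holomorphic near $\bar{\mathbb D}$ and satisfies
$$g(\bar{\mathbb D})\subset\mathbb D,\qquad g(0)=0,\qquad g(z_j)=\tanh\frac{a_jL}{4n}.\tag{11}$$
The function $g(z)/z$ has supremum norm less than one and takes the value $w_j$ at $z_j$. Its Pick matrix is therefore positive definite. For real $a_j$, the inequality $|w_j|<1$ is $L<nL_1(a_j)$. ∎

**Proof of Theorem 4.3.** Let $\epsilon:=\max_j|z_j|\to0$. Since $|c_1|\ge\epsilon^{-1}(2\epsilon)^{1-\nu}$, (7) gives $|S|\to\infty$. Fix $\theta>0$ and set $L:=4n\theta/|S|$. Then
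$$L\to0,\qquad L\sum_j|c_j|=O(1).$$
Implied constants depend only on $A$, $\delta$, and $\theta$.

*Upper bound.* If $g$ is holomorphic near $\bar{\mathbb D}$, bounded by one on $\bar{\mathbb D}$, and $g(0)=0$, then
$$\Bigl|\sum_jc_jg(z_j)\Bigr|=\Bigl|\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{g(z)\,dz}{z\prod_j(z-z_j)}\Bigr|\le(1-\epsilon)^{-\nu}.\tag{12}$$
Suppose that an interval of length $L$ is stabilized. For large $h$ we have $\omega L<\pi$, so (11) is available. For that $g$, the left-hand side of (12) is
$$\frac{|S|L}{4n}+O\Bigl(L^3\sum_j|c_j|\Bigr)=\theta+o(1).$$
If $\theta>1$, this is impossible for large $h$.

*Lower bound.* Let $\theta<1$, $\mathcal I=[-L/2,L/2]$, and $\tau:=2\Delta/L\in[-1,1]$. The polynomials
$$\Pi_j(z):=c_jz\prod_{l\ne j}(z-z_l)$$
vanish at $0$ and at $z_l$ for $l\neq j$, and $\Pi_j(z_j)=1$. On $\bar{\mathbb D}$ we have $\Pi_j=c_j(z^\nu+O(\epsilon))$. Hence
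$$g:=\frac L{4n}\sum_ja_j\Pi_j=\frac{LS}{4n}z^\nu+O(\epsilon)$$
satisfies $|g|\le\theta':=(1+\theta)/2<1$ on $\bar{\mathbb D}$ for large $h$. Put
$$p(z,\tau):=\bigl(1-2\tau g(z)+g(z)^2\bigr)^n.$$
For $\tau=\cos\vartheta$, the base equals $(1-e^{\mathrm i\vartheta}g)(1-e^{-\mathrm i\vartheta}g)$. So $|p|\ge(1-\theta')^{2n}$.

By (5), for $0\le k\le n$ there is a real $\phi_k\in\mathcal V$ with $\phi_k=\Delta^k+O(|\Delta|^{n+1})$, and $\phi_0=1$. Let $F_0$ be obtained from $p$ by replacing each $\tau^k$ with $(2/L)^k\phi_k(\Delta)$. Then $F_0$ takes values in $\mathcal V$, $F_0(0,\cdot)=1$, and $F_0=p+O(L)$ on $\bar{\mathbb D}\times\mathcal I$.

Since $g(z_j)=a_jL/4n$, the polynomial $p(z_j,\tau)$ differs from $1-a_jL\tau/2$ by $O(L^2)$ in each coefficient. Therefore
$$e_j(\Delta):=e^{-a_j\Delta}-F_0(z_j,\Delta)=O(L^2)\quad\text{on }\mathcal I.$$
The function $F:=F_0+\sum_j\Pi_je_j$ satisfies (a) and (c), and
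$$F=p+O(L)+O\Bigl(L^2\sum_j|c_j|\Bigr)=p+O(L).$$
So (b) holds for large $h$, and Lemma 4.5 applies. ∎

### 4.3 Comparison with the small-gain condition

For a controller obtained from [1, Theorem 4.4], the ratio $F=\chi(z,\Delta)/\chi(z,0)$ is the determinant of the identity plus a matrix of rank at most one and norm less than one. Thus $|F-1|<1$ on $\bar{\mathbb D}\times\mathcal I$.

Under the hypotheses of Theorem 4.3, apply (12) to $g=F(\cdot,\Delta)-1$. For each $\theta>1$ and large $h$, this excludes $\Delta=\pm\theta/|S|$ from $\mathcal I$. That condition therefore certifies only lengths $L\le(2+o(1))/|S|$, whereas the true bound is $(4n+o(1))/|S|$.

## 5. Exact Bound on Offsets for Time-varying Controllers

### 5.1 Main result for general plants

Now $m$ is arbitrary. Call the plant *commensurate* if $A$ is diagonalizable and its eigenvalues are positive real numbers with rational ratios. In suitable coordinates,
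$$A=\alpha\operatorname{diag}(\ell_1,\dots,\ell_n),$$
where $\alpha>0$ and $\ell_1\ge\dots\ge\ell_n\ge1$ are integers with greatest common divisor one.

Scan the rows $b_1,\dots,b_n$ of $B$ in order, and keep each row that is independent of those already kept. Let $\mu_1\ge\dots\ge\mu_r$ be the values $\ell_i$ of the kept rows, where $r=\operatorname{rank}B$. Set $\mu_j:=0$ for $j>r$, and define
$$\kappa:=\max_{1\le j\le n}\frac{\ell_1+\dots+\ell_j}{\mu_1+\dots+\mu_j}.$$
For example, $\kappa=1$ if $r=n$, and $\kappa=(\ell_1+\dots+\ell_n)/\ell_1$ if $m=1$.

**Theorem 5.1.**

*(i) If the plant is not commensurate, then every interval $\mathcal I$ is stabilized by some periodic controller.*

*(ii) If the plant is commensurate, then a controller (2) that stabilizes $\mathcal I$ exists if and only if*
$$L<\frac2\alpha\log\frac{e^{\alpha\kappa h}+1}{e^{\alpha\kappa h}-1}.\tag{13}$$
*In that case the controller can be chosen periodic.*

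**Remark 5.2.** For $n=1$, (13) is (1). In particular, the 2-periodic static controllers of [1, Section 5.3] cannot tolerate a longer interval than LTI controllers can.

### 5.2 Proof of Theorem 5.1

By (4), a controller that changes its input by $v$ learns $JBv$ one step later, without knowing $\Delta$. We call this a *query*.

A real $n\times n$ matrix function $Z(\Delta)$ is *computable with $T$ queries* if, for every $s\in\mathbb R^n$, the vector $Z(\Delta)s$ can be formed from $T$ successive queries. Each query and the final output must be linear functions of $s$ and the earlier answers, with coefficients independent of $\Delta$.

**Lemma 5.3.** *If $Z$ is computable with $T$ queries and*
$$\max_{\Delta\in\mathcal I}\bigl\|\Lambda^{T+n}(I-ZE)\Lambda\bigr\|<1,\tag{14}$$
*then a controller of period $N=T+n+1$ stabilizes $\mathcal I$.*

*Proof.* At time $0$, clear the memory and apply $u_0=0$. Then $s:=y_1=E\Lambda x_0$. At times $1,\dots,T$, make the queries, so that $Zs$ is known at time $T+1$. Since $(\Lambda,\Gamma)$ is controllable, the last $n$ inputs can be chosen linearly in the stored data so that
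$$\sum_{k=1}^{N-1}\Lambda^{N-1-k}\Gamma u_k=-\Lambda^{N-1}Zs.$$
Then $x_N=\Lambda^{N-1}(I-ZE)\Lambda x_0$.

Repeating this rule gives a periodic controller (2) whose state holds the measurements of the current period. The whole closed-loop state at time $N$ depends only on $x_0$. Hence the nonzero eigenvalues of the monodromy matrix are those of the matrix in (14). ∎

**Proof of (i).** A stored complex number can be multiplied by any element of $\mathcal V$ with at most $2m$ queries, by treating real and imaginary parts separately. By Lemma 3.2, every real matrix whose entries are polynomials in the entries of $E$ is computable.

If $A$ is Hurwitz, take $u=0$. If $\operatorname{tr}A=0$, then $\det E=1$, and $Z=\operatorname{adj}E=E^{-1}$ satisfies (14). Assume from now on that neither case occurs. Consider three situations, in each of which $f_1,f_2\in\mathcal V$:

1. Two eigenvalues $a,a'$ are linearly independent over $\mathbb Q$. Put $f_1=e^{-a\Delta}$ and $f_2=e^{-a'\Delta}$.
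2. An eigenvalue $a\ne0$ has a nontrivial Jordan block. Put $f_1=e^{-a\Delta}$ and $f_2=\Delta e^{-a\Delta}$.
3. Both $0$ and some $a\ne0$ are eigenvalues. Put $f_1=e^{-a\Delta}$ and $f_2=\Delta$.

Suppose first that none occurs. Then $A$ is invertible and diagonalizable, and its eigenvalues have rational ratios. They are real: a nonreal eigenvalue $a$ would satisfy $\bar a=-a$, so all eigenvalues would be imaginary and $\operatorname{tr}A=0$. Thus they have the form $\alpha\ell_i$ with nonzero integers $\ell_i$. Both signs occur, since the plant is neither Hurwitz nor commensurate. For $\ell_i\ell_j<0$,
$$-\ell_i=(|\ell_j|-1)\ell_i+|\ell_i|\ell_j.$$
So each $e^{\alpha\ell_i\Delta}$ is a product of elements of $\mathcal V$, and $Z=E^{-1}$ is computable.

Suppose now that one of the three situations occurs. Fix $M$, and let $D:=M(M+1)/2$. The $D$ monomials $f_1^if_2^l$ with $i+l<M$ are, up to sign, the Hermite interpolation data of $\omega\mapsto e^{-\omega\Delta}$ at the following nodes:

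1. the distinct points $ia+la'$, with $i+l<M$;
2. the points $ia$, $0\le i<M$, with multiplicity $i+1$;
3. the points $ia$, $0\le i<M$, with multiplicity $M-i$.

All nodes have modulus at most $M\|A\|$. Evaluate the interpolant at $\omega_0=-\operatorname{tr}A$. This gives a linear combination $q(\Delta)$ of the monomials, with constant coefficients.

By the Hermite–Genocchi formula, the error of interpolating an entire function $f$ at $\omega_1,\dots,\omega_D$ is at most
$$\frac{\max|f^{(D)}|}{D!}\prod_{i=1}^D|\omega_0-\omega_i|,$$
where the maximum is over the convex hull of $\omega_0,\dots,\omega_D$. Using $D!\ge(D/e)^D$ and $D\ge M^2/2$, we obtain on $\mathcal I$
$$\bigl|e^{\Delta\operatorname{tr}A}-q(\Delta)\bigr|\le\frac{(C_1M)^De^{C_1M}}{D!}\le\Bigl(\frac{C_2}M\Bigr)^D.$$
Here and below the $C_i$ do not depend on $M$.

Take $Z:=(\operatorname{Re}q)\operatorname{adj}E$. Each nonconstant monomial is an earlier one multiplied by $f_1$ or $f_2$, so $Z$ is computable with $T\le C_3D$ queries. Also
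$$I-ZE=\bigl(1-e^{-\Delta\operatorname{tr}A}\operatorname{Re}q\bigr)I.$$
The left-hand side of (14) is therefore at most $(C_4/M)^D$, which is less than one for large $M$. ∎

**Proof of (ii).** Put $t:=e^{-\alpha\Delta}$, so that $E=E(t)=\operatorname{diag}(t^{\ell_i})$. The variable $t$ ranges over an interval $K=[t_-,t_+]$. Let
$$\beta:=\frac{\sqrt{t_+}-\sqrt{t_-}}{\sqrt{t_+}+\sqrt{t_-}}=\tanh\frac{\alpha L}4.$$
Condition (13) says that $\beta e^{\alpha\kappa h}<1$.

The Bernstein ellipse of $K$ through $0$ has parameter $1/\beta$. Two classical theorems of Bernstein [14, Chaps. 4 and 7] give the following facts.

- (B1) Every polynomial $p$ of degree at most $d$ satisfies $\max_K|p|\ge\beta^d|p(0)|$.
- (B2) For each integer $l\ge1$ and each $\tilde\beta\in(\beta,1)$, polynomials of degree at most $d$ approximate $t^{-l}$ on $K$ with error $O(\tilde\beta^{\,d})$.

*Necessity.* Choose $j$ attaining the maximum in $\kappa$, and let $\bar\mu:=\mu_1+\dots+\mu_j$. Take any controller (2), with $y_0=0$ and $\zeta_0=0$. Put $X_k:=(x_k,y_k,u_{k-1},\zeta_k)$. By (3), (4), and $J=A^{-1}(E-I)$,
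$$X_1=(\Lambda x_0,\,E(t)\Lambda x_0,\,0,\,0),\qquad X_{k+1}=\bigl(G_k+UE(t)BV_k\bigr)X_k\quad(k\ge1),$$
where $G_k$, $U$, and $V_k$ do not depend on $t$.

A nonzero minor of $E(t)B$ on rows $i_1<\dots<i_l$ has degree $\ell_{i_1}+\dots+\ell_{i_l}$, and these rows of $B$ are independent. The $p$-th kept row therefore has index at most $i_p$, so $\ell_{i_p}\le\mu_p$. Each minor of order $j$ of $G_k+UE(t)BV_k$ is a linear combination of $1$ and minors of $E(t)B$ of order at most $j$. Its degree is thus at most $\bar\mu$.

Let $p_N(t)$ be the leading principal minor of order $j$ of the map $x_0\mapsto x_N$. By the Cauchy–Binet formula,
$$\deg p_N\le N\bar\mu+j\ell_1.$$
Evaluate the polynomial recursion at $t=0$. Then $y_1=0$, and by (2) and (4), all $y_k$, $u_k$, and $\zeta_k$ vanish. Hence $x_N=\Lambda^Nx_0$ and $p_N(0)=e^{\alpha\kappa h\bar\mu N}$. By (B1),
$$\max_K|p_N|\ge\beta^{j\ell_1}\bigl(\beta e^{\alpha\kappa h}\bigr)^{\bar\mu N}.$$
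If (13) fails, the right-hand side is bounded away from zero. The map $x_0\mapsto x_N$ then does not tend to zero uniformly on $\mathcal I$.

*Sufficiency.* Choose $\tilde\beta$ with $\beta<\tilde\beta<e^{-\alpha\kappa h}$. The $i$-th entry of $JBv$ is $(t^{\ell_i}-1)b_iv/(\alpha\ell_i)$, and $b_i\ne0$ by controllability. One query can therefore do either of two things:

- multiply one stored number by any chosen $t^{\ell_i}$;
- multiply $r$ stored numbers by $t^{\mu_1},\dots,t^{\mu_r}$, respectively, since the kept rows are independent.

By the definition of $\kappa$, the nonincreasing vector $(\ell_i/\kappa)$ has partial sums no larger than those of the nonincreasing vector $(\mu_i)$. Such a vector is bounded entrywise by a convex combination of permutations of $(\mu_i)$ [15, Chaps. 2 and 5]. Thus there are weights $\pi_\sigma\ge0$, indexed by permutations and summing to one, with
$$\sum_\sigma\pi_\sigma\,\mu_{\sigma(i)}\ge\ell_i/\kappa\qquad(1\le i\le n).$$

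Fix $M$, and start $n$ registers at the components $s_1,\dots,s_n$ of $s$. For each $\sigma$, make $\lceil\pi_\sigma M\rceil$ queries, each of which multiplies register $i$ by $t^{\mu_{\sigma(i)}}$ for all $i$. Store all intermediate values. After at most $M+n!$ queries, we hold $t^ls_i$ for all $l$ in a set $\mathcal E_i$. This set contains $0$, has gaps at most $\ell_1$, and has maximum at least $\ell_iM/\kappa$.

Since $\gcd(\ell_1,\dots,\ell_n)=1$, there is a positive integer $c$ such that every integer $l\ge c$ is a sum of numbers $\ell_i$. By (B2), there are real polynomials $p_i$ of degree at most $\ell_iM/\kappa$ with
$$\max_K\bigl|1-t^{c+\ell_i}p_i(t)\bigr|=O\bigl(\tilde\beta^{\,\ell_iM/\kappa}\bigr).$$
By the gap bound, we can write
$$p_i=\sum_{l=0}^{\ell_1-1}t^lp_{i,l},$$
where each $p_{i,l}$ involves only exponents in $\mathcal E_i$. The numbers $p_{i,l}(t)s_i$ are linear combinations of stored values. Multiplying each by $t^{c+l}$ takes a number of queries independent of $M$.

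So $Z:=\operatorname{diag}(t^cp_i(t))$ is computable with $T=M+O(1)$ queries. The matrix in (14) is diagonal, and its $i$-th entry is
$$O\Bigl(\bigl(\tilde\beta e^{\alpha\kappa h}\bigr)^{\ell_iM/\kappa}\Bigr).$$
This tends to zero as $M\to\infty$, and Lemma 5.3 completes the proof. ∎

### 5.3 Comparison with LTI controllers

**Example 5.4.** For controllable second-order plants with one input, Theorem 4.1, Corollary 4.4, and Theorem 5.1 give the following bounds on $L$. The symbol $\sim$ refers to $h\to\infty$.

| Poles | LTI controllers | Periodic controllers |
|---|---|---|
| $1,\,-1$ | $2\log\bigl(1+4/(e^h-1)\bigr)$ | no bound |
| $1,\,2$ | $\sim4e^{-3h}$ | $2\log\coth(3h/4)\sim4e^{-3h/2}$ |
| $1,\,\sqrt2$ | $\sim4\sqrt2\,e^{-(1+\sqrt2)h}$ | no bound |

The two classes have the same bound at order one, but they already differ at order two.

## 6. Concluding Remarks

We determined the exact offset bound of every controllable plant under linear time-varying control, for non-pathological update periods and convergence uniform in the offset. For LTI control of single-input plants, we found the exact bound for a family of every order, and its exact asymptotics under the hypotheses of Theorem 4.3.

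The exact LTI bound for an arbitrary spectrum at fixed $h$, and for several inputs, remains open. Our periodic controllers may have long periods and large transients, and we have not quantified their sensitivity to noise or model error.
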